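# On the non-degeneracy and probabilistic complexity of linear programs with discrete random data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's random linear program $\min\{e^Tx: Ax=Ae,\ x\ge0\}$ without assuming that the entries of the $m\times n$ matrix $A$ have a density. The entries are independent, identically distributed, centered and subgaussian, their law has two atoms or an absolutely continuous part, and $m/n$ is bounded away from 0 and 1. Random $\pm1$ matrices are included. We show that the optimal solution is unique and non-degenerate except with exponentially small probability. Moreover, with probability at least $1-CH^{-1/2}-C2^{-cn}$, its positive primal and dual slack components are at least $1/(Hn^2)$ and the inverse of the optimal basis has norm at most $Hn^2$. If the entries are integers or have a bounded density, the Mizuno–Todd–Ye algorithm consequently finds an $\varepsilon$-optimal solution in at most $O(\sqrt n\ln n)+\log_2|\ln\varepsilon|$ expected iterations.

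*Keywords:* Linear programming; Interior-point algorithm; Average complexity; Degeneracy; Discrete random matrix

## 1. Introduction

The classical bound for interior-point methods is $O(\sqrt nL)$ iterations, for a linear program with $n$ variables and integer data of length $L$. The factor $L$ allows for an optimal solution that is degenerate or extremely close to being so. One aim of probabilistic analysis is to replace it by something much smaller on typical problems, and much of this work uses the Gaussian models of Todd [18]. Ye [20] obtained $O(\sqrt n\ln n)$ iterations with probability tending to one, and Anstreicher et al. [2] obtained an expected bound of $O(n\ln n)$ for a degenerate model. For Todd's non-degenerate model, Huang [7] proved an expected bound of $O(n^{1.5})$. Ji and Potra [8] then showed that on this model the predictor–corrector (P–C) algorithm of Mizuno et al. [13], with no termination procedure, reaches an $\varepsilon$-optimal solution in $O(\min\{n^{1.5},m\sqrt n\ln n\})+\log_2|\ln\varepsilon|$ expected iterations.

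The optimal basis depends on all the data, so its entries are not independent. The analysis in [8] avoids this difficulty by estimating all $\binom nm$ bases at once, starting from the fact that a Gaussian problem is non-degenerate with probability one. But the parameter $L$ comes from integer data, and it is natural to ask what happens when the random entries are themselves integers, say $\pm1$. An estimate valid for all bases is then impossible. If, for instance, $m=\lfloor n/3\rfloor$, then with high probability the first two rows agree in about $n/2$ columns, so exponentially many $m\times m$ submatrices are singular. Also, the first coordinate vector is a dual feasible point with about $n/2$ active constraints. Does the optimal solution stay away from these defects?

This is a linear programming counterpart of the invertibility problem for random $\pm1$ matrices, settled qualitatively by Komlós [10], with exponential probability by Kahn et al. [9], and quantitatively by Rudelson and Vershynin [14]. The difference is that the square matrix is now selected by the optimization. We know of no earlier answer. The condition estimates of Cheung and Cucker [5] and of Spielman and Teng [17] rely on continuous data. Xiong [19] allows subgaussian matrices, but fixes the optimal basis in advance and draws the optimal solution from a density. The results of [1,3] for general entries concern the optimal value. In the related setting of $\ell_1$-minimization, Candès and Tao [4] prove uniqueness for Gaussian matrices and leave the binary case aside.

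In the present paper we answer the question when $m/n$ is bounded away from 0 and 1 and the entries are i.i.d., centered and subgaussian, with two atoms or an absolutely continuous part. Theorem 4.7 shows that the optimal basis is non-degenerate with probability $1-C2^{-cn}$ and gives a polynomial tail bound for its condition. Theorem 5.3 deduces the expected bound $O(\sqrt n\ln n)+\log_2|\ln\varepsilon|$ for integer entries and for entries with a bounded density. For $\pm1$ entries the only previous bound known to us is the worst-case one, in which $L$ is of order $m\ln m$. For Gaussian entries, in this range of $m$, the theorem replaces the $n^{1.5}$ of [7,8] by $\sqrt n\ln n$.

Small dual slacks are excluded by deleting non-basic constraints. Small primal components are harder to exclude. They produce a dual edge along which the objective is almost constant. We show that such an edge crosses many hyperplanes $w^Ty=0$ with sparse normals $w\in\{0,\pm1\}^m$. Each crossing forces the solution of a relaxed problem to nearly satisfy an equation that it has not seen, which is unlikely. The arithmetic tools come from [11,14,15], and the use of estimates strong enough to survive exponentially many submatrices follows [16]. We also use the Bernoulli part decomposition of [12], and a switching of pairs of columns similar to that in [6].

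We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm and the spectral norm. The columns of $A$ are $a_j$. The submatrices with columns in $S$ and with rows in $I$ are $A_S$ and $A^I$, respectively. The distance from a vector $z$ to the integer lattice is $\|z\|_{\mathbb T}$.

## 2. The random LP model and the P–C algorithm

With $b=Ae$, the primal and dual problems are

$$\min\{e^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: s=e-A^Ty\ge0\}.$$

The pair $x=s=e$ is feasible. Every feasible pair satisfies $b^Ty=n-e^Ts$ and $x^Ts=e^Tx+e^Ts-n$, and the optimal value lies in $[0,n]$. We assume the following throughout.

- **(A1)** The entries of $A$ are independent copies of a subgaussian variable $\zeta$ with mean zero.
- **(A2)** For some $h>0$, the laws of $\zeta-h$ and $\zeta+h$ are not mutually singular.
- **(A3)** $\kappa n\le m\le(1-\kappa)n$ for a fixed $\kappa>0$.

Assumption (A2) holds if the law has two atoms or a non-zero absolutely continuous part. The positive constants $c,C$ may change from line to line. They depend only on the law of $\zeta$, on $\kappa$, and on fixed parameters $\alpha,\delta,\gamma,R$ where these occur. In the lemmas of Sections 3 and 4, $n$ is sufficiently large. An event is *typical* if its probability is at least $1-C2^{-cn}$.

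Since ties may occur, we need a rule for selecting a basis. Suppose that $A$ has rank $m$, and let $y^*$ be the lexicographically largest dual optimal solution. It is the unique optimum when $b$ is replaced by $b+(\eta,\eta^2,\dots,\eta^m)^T$ with $\eta>0$ small. Let $\beta$ be the first basis, in a fixed ordering, that is optimal for a sequence $\eta\to0$. Let $\nu$ be its complement, $B=A_\beta$, and $x^*,s^*$ the corresponding optimal basic solutions for $b$. Then $y^*$ remains the lexicographically largest optimum if dual constraints in $\nu$ are deleted and $b$ is kept fixed. If the rank is smaller than $m$, we set $\beta=\{1,\dots,m\}$, $x^*=s^*=e$ and $y^*=0$.

For $A$ of rank $m$, define

$$\xi_p=\min_{j\in\beta}x_j^*,\qquad \xi_d=\min_{j\in\nu}s_j^*,\qquad \xi=\min\{\xi_p,\xi_d\}.$$

The problem is *non-degenerate* if $A$ has rank $m$ and $\xi>0$. Its primal and dual optimal solutions are then unique. We put

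$$\Phi=\max\{1/\xi,\ \|B^{-1}\|\}$$

for a non-degenerate problem, and $\Phi=\infty$ otherwise.

For $i\in\beta$, let $r_i^T$ be the corresponding row of $B^{-1}$ and let $d_i=-r_i/\|r_i\|$. Moving from $y^*$ along $d_i$ releases constraint $i$, keeps the other basic constraints active, and decreases the objective at the rate $x_i^*/\|r_i\|$. Let $\psi$ be the smallest of these rates, with $\psi=\xi_d=0$ if the rank is deficient. Since $r_i^Ta_i=1$ and $\|B^{-1}\|^2\le\sum_i\|r_i\|^2$, we have

$$\xi_p\ge\psi/\|A\|,\qquad \|B^{-1}\|\le\|x^*\|/\psi. \tag{1}$$

The P–C algorithm starts from $x=s=e$. At a strictly feasible pair with gap $g=x^Ts$ and $\|nXs/g-e\|\le1/4$, where $X=\operatorname{diag}(x)$, it solves

$$Su+Xv=-Xs,\qquad u\in\ker A,\qquad v\in\operatorname{range}A^T.$$

It moves along $(u,v)$ until the proximity measure reaches $1/2$. One centering step then restores the bound $1/4$ without changing the gap. The successive gaps satisfy $g_0=n$ and

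$$g_{k+1}\le\Big(1-\frac1{2\sqrt n}\Big)g_k,\qquad g_{k+1}\le4n\|u\|\,\|v\|. \tag{2}$$

These estimates are from [13,21]; see also [8, (11), (16), (17)]. If a step reaches an optimal pair, all later gaps are taken to be zero. For a non-degenerate problem, Lemmas 3.2 and 3.3 of [8] give

$$\|u\|,\ \|v\|\le\frac{4n}{3\xi}\big(1+\|B^{-1}A_\nu\|\big)g. \tag{3}$$

We denote by $K$ the first $k$ with $g_k\le\varepsilon$, where $0<\varepsilon\le1/3$.

## 3. Technical results

In this section $M$ is a $q\times p$ matrix of independent copies of $\zeta$, with $q,p\le n$, and $f\in\mathbb R^q$ is fixed. There is a constant $\Lambda\ge1$ such that $\|M\|\le\Lambda\sqrt n$ with probability at least $1-2^{-n}$ (see [15, Proposition 2.3]). We write $P_\Lambda(\mathcal E)$ for the probability that both this bound and the event $\mathcal E$ hold.

For $0<\delta<1$, a vector $z$ is *$\delta$-spread* if $\|z\|\le1/\delta$ and at least $\delta n$ coordinates satisfy $|z_i|\ge\delta/\sqrt n$. At least $\delta n/2$ of these are also at most $2\delta^{-3/2}/\sqrt n$ in absolute value. Hence, with $\gamma=\delta^{3/2}/4$,

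$$\|\theta z\|_{\mathbb T}\ge\gamma|\theta|\quad\text{for }|\theta|\le\gamma\sqrt n. \tag{4}$$

The next three lemmas are variants of results in [11,14,15] and are proved in the Appendix. In the first two, $k\in\{1,2\}$, and we consider $z_1,\dots,z_k\in\mathbb R^p$ and positive numbers $t_i,\gamma,\mu$ such that

$$\Big\|\sum_i\theta_iz_i\Big\|_{\mathbb T}\ge\min\{\gamma\|\theta\|,\mu\sqrt n\}\quad\text{whenever }|\theta_i|\le1/t_i\text{ for all }i. \tag{5}$$

We put $T=t_1\cdots t_k$.

**Lemma 3.1.** *Let $a$ have independent coordinates, all distributed as $\zeta$ or all fair signs. If (5) holds, then for any numbers $\lambda_i$,*

$$P(|a^Tz_i-\lambda_i|\le t_i\text{ for all }i)\le C\big(T\gamma^{-k}+2^{-c_0\mu^2n}\big),$$

*where $C$ and $c_0$ depend only on the law of $\zeta$.*

**Lemma 3.2.** *Let $t_i\le1$ and $T\ge2^{-c_0\mu^2n}$. Let $Z$ be a set of $k$-tuples of vectors of norm at most $R$, each satisfying (5). Suppose that $Z$ is covered by $Q$ products of balls of radii $2t_1,\dots,2t_k$. Then*

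$$P_\Lambda\big(\text{some tuple in }Z\text{ has }\operatorname{dist}(Mz_i,\mathbb Rf)\le t_i\sqrt n\text{ for all }i\big)\le QC^nT^{q-1},$$

*where $C$ depends on $\gamma$ and $R$ but not on $\mu$ or the $t_i$.*

**Lemma 3.3.** *There is $\delta_0>0$ for which the following is typical, uniformly in $q\ge\kappa n$ and $p$. For every unit vector $z$ that is not $\delta_0$-spread, $Mz$ has at least $\delta_0n$ coordinates that are $\ge\delta_0$ and at least $\delta_0n$ that are $\le-\delta_0$.*

We shall use repeatedly that, for $t\le1\le R$, the vectors of norm at most $R$ within distance $t$ of an affine subspace $F$ are covered by $(3R/t)^{\dim F}$ balls of radius $2t$.

**Lemma 3.4.** *For $\delta,\alpha>0$ there is $\tau>0$ such that, for every affine subspace $F\subset\mathbb R^p$ with $\dim F\le q-\alpha n$,*

$$P_\Lambda\big(\text{some $\delta$-spread }z\text{ has }\operatorname{dist}(z,F)\le\tau,\ \operatorname{dist}(Mz,\mathbb Rf)\le\tau\sqrt n\big)\le2^{-10n}.$$

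**Proof.** By (4), condition (5) holds with $k=1$, $t_1=\tau$ and $\mu=1$ for large $n$. Lemma 3.2 bounds the probability by $C^n\tau^{\alpha n-1}$, with $C$ independent of $\tau$. Take $\tau$ small. □

We call $z$ *$(\alpha,\gamma)$-generic* if

$$\|\theta z_J\|_{\mathbb T}\ge\gamma\min\{|\theta|,\sqrt n\}\quad\text{for all }|J|\ge\alpha n\text{ and }|\theta|\le2^{\gamma n}.$$

For such $z$ and $J$, and independent fair signs $\omega_j$, Lemma 3.1 gives

$$P\Big(\Big|\sum_{j\in J}\omega_jz_j-\lambda\Big|\le t\Big)\le C(t+2^{-cn})\quad\text{for all }\lambda\text{ and all }t\ge0. \tag{6}$$

**Lemma 3.5.** *For $\delta,\alpha>0$ there is $\gamma>0$ such that, if $p=m$ and $m-8\le q\le m$, then*

$$P_\Lambda\big(\text{some $\delta$-spread }z\text{ with }Mz\in\mathbb Rf\text{ is not $(\alpha,\gamma)$-generic}\big)\le2^{-5n}.$$

**Proof.** We may assume $\alpha\le1$ and $\alpha n\le m$. Apply Lemma 3.4 to all coordinate subspaces of codimension $\lceil\alpha n/3\rceil$. Outside an event of $P_\Lambda$-measure $2^{-9n}$, each $\delta$-spread $z$ with $Mz\in\mathbb Rf$ has at most $\alpha n/3$ coordinates smaller than $\tau/\sqrt n$ in absolute value. At most $\alpha n/3$ coordinates exceed $L/\sqrt n$, where $L=\sqrt{3/\alpha}/\delta$. Thus every set of at least $\alpha n$ indices contains a set $J$ with

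$$|J|\ge\alpha n/3,\qquad \tau\le\sqrt n\,|z_j|\le L\quad(j\in J). \tag{7}$$

Passing to a subset cannot increase the distance to the lattice. It therefore suffices to fix $J$, consider vectors satisfying (7) and $\|z\|\le1/\delta$, and sum over $J$ at the end.

For $|\theta|\le D_0=\sqrt n/(2L)$ we have $\|\theta z_J\|_{\mathbb T}\ge\gamma_0|\theta|$, where $\gamma_0=\tau\sqrt{\alpha/3}$. Let $0<\mu\le1/(2L)$, and let $D(z)$ be the least $\theta\ge D_0$ with $\|\theta z_J\|_{\mathbb T}\le\mu\sqrt n$. Put $c'=\min\{1/10,c_0\mu^2\}$. For each $D=2^iD_0\le2^{c'n}$, $i\ge0$, let $Z_D$ consist of the vectors with $D\le D(z)<2D$, and put $t=\mu\sqrt n/D$. Then $1/D<t\le1$, so every $z\in Z_D$ satisfies (5) with parameters $t,\gamma_0,\mu$.

For $z\in Z_D$, the vector $z_J$ is within distance $t$ of a multiple of an integer vector of norm at most $CD$. By a volume comparison there are at most $C^n(D/\sqrt n)^{|J|}=C^n(\mu/t)^{|J|}$ such integer vectors. So $Z_D$ lies within distance $t$ of that many subspaces of dimension at most $m-|J|+1$, and we may take $Q=C^n\mu^{|J|}t^{-m-1}$. By Lemma 3.2,

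$$P_\Lambda(Mz\in\mathbb Rf\text{ for some }z\in Z_D)\le C^n\mu^{\alpha n/3}t^{-10}\le(2C\mu^{\alpha/3})^n,$$

with $C$ independent of $\mu$. Choose $\mu$ so that this is at most $2^{-8n}$, and sum over the at most $n$ values of $D$ and the at most $2^n$ sets $J$. Outside the resulting event, $D(z)>2^{c'n}$. The lemma follows with $\gamma=\min\{\gamma_0,\mu,c'\}$. □

## 4. The optimal basis

We work on the typical event $\|A\|\le\Lambda\sqrt n$, which also bounds every submatrix. By the subgaussian exponential moment bound, for a fixed unit vector $z$ and a fixed set $I$ of rows,

$$P(\|A^Iz\|>\eta\sqrt n)\le2^{|I|-c\eta^2n}. \tag{8}$$

Call $x\ge0$ *admissible* if $e^Tx\le n$, $x$ has at most $m$ non-zero coordinates, and $A(x-e)$ has at most eight non-zero coordinates. If $A$ has rank $m$, then $x^*$ is admissible. We first show that the problem is non-degenerate up to a small proportion of the indices.

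**Lemma 4.1.** *There is $\delta>0$, and for each $\alpha>0$ there is $\tau>0$, such that the following are typical.*

(i) *Every admissible $x$ satisfies $\|x-e\|\le\sqrt n/\delta$ and has at least $m-\alpha n$ indices $j$ with both $x_j\ge\tau$ and $|x_j-1|\ge\tau$.*

(ii) *$A$ has rank $m$, $y^*$ is $\delta$-spread, and at most $\alpha n$ indices $j\in\nu$ have $s_j^*\le\tau$.*

**Proof.** (i) By Lemma 3.3 for $M=A$, the vector $(x-e)/\|x-e\|$ is $\delta_0$-spread. Hence

$$2n\ge\|x-e\|_1\ge\delta_0^2\sqrt n\,\|x-e\|.$$

The vector $z=(x-e)/\sqrt n$ is therefore bounded. It has at least $\kappa n$ coordinates equal to $-1/\sqrt n$, so it is spread with a fixed parameter. If the last assertion of (i) fails, $z$ is within $\tau$ of an affine subspace of dimension less than $m-\alpha n$, obtained by fixing coordinates at $0$ or $-1/\sqrt n$. Also $Mz=0$, where $M$ is $A$ with some eight rows deleted. Lemma 3.4 excludes all of the at most $3^nn^8$ possibilities.

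(ii) Let $z\in\mathbb R^m$ be a unit vector. If it is not $\delta_0$-spread, Lemma 3.3 gives $\|A^Tz\|_1\ge\delta_0^2n$. For $\delta_0$-spread $z$, apply Lemma 3.4 with $F=\mathbb R^m$, $f=0$ and $M=A_S^T$, for all $S$ of size $m+\lceil\kappa n/2\rceil$. It shows that at least $\kappa n/2$ coordinates of $A^Tz$ exceed a positive constant in absolute value. Thus $\|A^Tz\|_1\ge cn$ for all unit $z$. So $A$ has rank $m$, and $\|A^Ty^*\|_1=\|e-s^*\|_1\le2n$ gives $\|y^*\|\le C$.

By (i) with $\alpha=\kappa/2$, we have $b^Ty^*=e^Tx^*\ge cn$. By (8) and a union bound, for each $\eta>0$ there is $\sigma\in(0,\eta)$ such that typically $\|b_I\|\le\eta n$ for all $|I|\le\sigma n$. If fewer than $\sigma n$ coordinates of $y^*$ had absolute value at least $\sigma/\sqrt n$, we would get $b^Ty^*\le C\eta n+\sigma\|b\|\le C\eta n$. This is impossible for small $\eta$, so $y^*$ is spread.

For the last assertion, apply Lemma 3.4 with $F=\mathbb R^m$, $f=e$ and $M=A_S^T$, for all $S$ of size $m+\lceil\alpha n\rceil$. □

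Suppose that (ii) holds, that $x\ge0$ has at least $m-\alpha n$ coordinates that are $\ge\tau$, and that $(s^*)^Tx\le\alpha\tau^2n$. At most $\alpha n$ of these coordinates have $s_j^*>\tau$, and at most $\alpha n$ of the others lie in $\nu$. Therefore

$$|\beta\cap\operatorname{supp}x|\ge m-3\alpha n. \tag{9}$$

It follows that a small set of rows has little influence on the optimal basis.

**Lemma 4.2.** *Let $A'$ be obtained from $A$ by replacing the rows in a fixed set $I$ with independent copies, and let $\beta'$ be its basis. For every $\alpha>0$ there is $\sigma>0$ such that the event $|\beta\cap\beta'|\ge m-\alpha n$ is typical, uniformly in $|I|\le\sigma n$.*

**Proof.** Apply Lemma 4.1 with $\alpha/3$ to both matrices, and let $x',y',s'$ be the selected solutions for $A'$. We have

$$(s^*)^Tx'=e^Tx'-e^Tx^*-(y^*)^TA(x'-e).$$

Adding the same identity with the two problems exchanged gives

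$$(s^*)^Tx'+(s')^Tx^*=-(y^*)^TA(x'-e)-(y')^TA'(x^*-e).$$

The vector $A(x'-e)$ vanishes outside $I$, and $A^I$ is independent of $x'$. By (8), $\|A(x'-e)\|\le\eta\sqrt n\,\|x'-e\|$ except with probability $2^{\sigma n-c\eta^2n}$. The same holds for $A'(x^*-e)$. Thus $(s^*)^Tx'\le2\eta n/\delta^2$. Choose $\eta$ so that this is at most $\alpha\tau^2n/3$, put $\sigma=c\eta^2/2$, and apply (9) to $x'$. □

**Lemma 4.3.** *For every $\alpha>0$ there is $\gamma>0$ such that typically all of the following vectors are $(\alpha,\gamma)$-generic:*

(i) *the vector $y^*$, and every unit vector $z$ for which $a_j^Tz$ has the same value for all but at most one $j\in\beta$;*

(ii) *the restriction of $(x-e)/\sqrt n$ to $\operatorname{supp}x$, for every admissible $x$.*

**Proof.** (i) We first show that these unit vectors are spread. Use Lemma 4.2 with $\delta_0/2$ in place of $\alpha$. Let $\delta<\min\{\sigma,\delta_0\}$, and fix a set $I$ of $\lfloor\delta n\rfloor$ rows. Given $A'$, the matrix $(A^I_{\beta'})^T$ has i.i.d. entries, and no vector in $\mathbb R^I$ is $\delta_0$-spread. By Lemmas 3.3 and 4.2, typically every unit vector $\hat z$ supported on $I$ has $a_j^T\hat z\ge\delta_0$ for at least $\delta_0n/2$ indices $j\in\beta$. The constants in this probability bound do not depend on $\delta$. For small $\delta$ the statement is therefore typical for all $I$ simultaneously.

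A unit vector $z$ that is not $\delta$-spread is within $2\delta$ of such a $\hat z$. At most $4\Lambda^2\delta^2n/\delta_0^2$ indices have $|a_j^T(z-\hat z)|\ge\delta_0$, and this number is at most $\delta_0n/4$ for small $\delta$. Hence $a_j^Tz>0$ for at least $\delta_0n/4$ indices in $\beta$. The same argument for $-z$ gives as many negative values. So the unit vectors in (i) are $\delta$-spread, and $y^*$ is spread by Lemma 4.1. Now apply Lemma 3.5 with $f=e$ and $M=A_S^T$, for all $S$ of size $m-1$.

(ii) Choose a set $S\supset\operatorname{supp}x$ of size $m$, and a set $I$ of $m-8$ rows on which $A(x-e)$ vanishes. The vector $z=(x-e)_S/\sqrt n$ is spread by Lemma 4.1(i), and

$$A^I_Sz=A^I_{S^c}\,e/\sqrt n.$$

For fixed $S$ and $I$, the right-hand side is independent of $A_S^I$. Condition on it, apply Lemma 3.5, and sum over $S$ and $I$. □

We now use (A2). Let $\pi>0$ be the mass of the minimum of the laws of $\zeta-h$ and $\zeta+h$. The average of the two translates of this measure by $\pm h$ is dominated by the law of $\zeta$. We may therefore write, independently over the entries,

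$$a_{ij}=Y_{ij}+h\chi_{ij}\omega_{ij},$$

where $\chi_{ij}\in\{0,1\}$, $P(\chi_{ij}=1)=\pi$, and $\omega_{ij}$ is a fair sign independent of $(Y_{ij},\chi_{ij})$.

**Lemma 4.4.** *For $1\le k\le\kappa n/4$ and $t\ge0$,*

$$P\big(\text{at least $k$ indices }j\in\nu\text{ have }s_j^*\le t\big)\le\big(Cn(t+2^{-cn})\big)^k+C2^{-cn}.$$

**Proof.** For distinct columns $j,j'$, let $J_{jj'}$ be the set of rows with $\chi_{ij}=\chi_{ij'}=1$ and $\omega_{ij}=-\omega_{ij'}$. By Chernoff's inequality, typically all these sets have size at least $\alpha n$, where $\alpha=\kappa\pi^2/4$. Reversing both signs in a row of $J_{jj'}$ preserves the law of $A$, the set $J_{jj'}$, and the vector $b$.

Fix distinct indices $j_1,j_1',\dots,j_k,j_k'$. Delete these $2k$ dual constraints, keeping $b$, and let $\hat y$ be the lexicographically largest optimum if it exists. Consider the event that $\hat y$ exists and is $(\alpha,\gamma)$-generic, and that $|J_{j_lj_l'}|\ge\alpha n$ and $|1-a_{j_l}^T\hat y|\le t$ for every $l$. Condition on everything except the reversible pairs of signs. Then $\hat y$ is fixed, and the numbers $a_{j_l}^T\hat y$ are independent. By (6), the event has probability at most $(C(t+2^{-cn}))^k$.

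Suppose that the typical events hold and that $j_1,\dots,j_k\in\nu$ have slack at most $t$. Every choice of distinct partners $j_l'$ among the remaining indices of $\nu$ gives $\hat y=y^*$. Thus the event above occurs for at least $(\kappa n/2)^k$ of the at most $n^{2k}$ sequences. Markov's inequality completes the proof. □

To treat $\psi$ we need a discrete analogue of the fact that a random hyperplane crosses a segment with probability proportional to its length. Let $W$ be the set of ordered pairs $(I_+,I_-)$ of distinct four-element sets of rows, so that $|W|\le n^8$. We represent such a pair by the non-zero vector $w=1_{I_+}-1_{I_-}$, and count these vectors with multiplicity.

**Lemma 4.5.** *There is $\tau_1\in(0,1)$ for which the following is typical, uniformly for each fixed $\rho\in[n^{-3.7},1]$. For all $i\in\beta$ and all $y=y^*+\theta d_i$ with $0\le\theta\le1$, at least $c\rho n^8$ elements $w\in W$ satisfy*

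$$|w^Ty|\le\rho/\sqrt n,\qquad |w^Td_i|\ge\tau_1/\sqrt n.$$

**Proof.** By Lemma 4.1, all these points $y$ lie in a ball of constant radius $R$. Fix $y_0$ in this ball, and call $w$ *close* if $|w^Ty_0|\le\rho/(2\sqrt n)$.

Any set of at least $m/2$ rows contains at least $m/4$ rows on which the coordinates of $y_0$ are at most $2R/\sqrt m$ in absolute value. The sums of these coordinates over four-element subsets fall into $C/\rho$ intervals of length $\rho/(2\sqrt n)$. By the Cauchy–Schwarz inequality, at least $c\rho n^8$ ordered pairs of subsets share an interval. The at most $n^4$ pairs of equal subsets are negligible, since $\rho n^4\ge n^{0.3}$. So the given set of rows contains at least $c_1\rho n^8$ close pairs, for a constant $c_1>0$.

Call a *matching* a collection of $k_0=\lfloor m/16\rfloor$ close pairs whose sets $I_+\cup I_-$ are disjoint. A partial matching occupies at most $m/2$ rows. It can therefore be extended by an unused pair as long as fewer than $c_1\rho n^8$ pairs have been used in all. This greedy construction gives disjoint matchings containing together at least $c_1\rho n^8/2$ pairs. Fix such a family for each $y_0$ in a $t_1$-net of the ball, where $t_1=n^{-5}$ and the net has at most $(3R/t_1)^m$ points.

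Given $y$ and $d=d_i$, choose $y_0$ within $t_1$ of $y$. Every close $w$ satisfies $|w^Ty|\le\rho/\sqrt n$. It remains to exclude the possibility that half of the members of one of the matchings of $y_0$ have $|w^Td|<\tau_1/\sqrt n$. These members are orthogonal and have norm at least 1. Thus $d$ would be within $\tau_1$ of their orthogonal complement, whose dimension is at most $m-k_0/2$. For each $y_0$ there are at most $n^82^n$ such subspaces. The offending pairs $(y,d)$ therefore lie in a deterministic set covered by

$$Q\le C^nt_1^{-m}\tau_1^{-m+k_0/2}$$

products of balls of radii $2t_1$ and $2\tau_1$.

With $S=\beta\setminus\{i\}$ we have $A_S^T(\theta_1y+\theta_2d)=\theta_1e$. So the norm of $\theta_1y+\theta_2d$ is at least $c|\theta_1|$. It is also at least $|\theta_2|-R|\theta_1|$, and hence at least $c\|\theta\|$. Lemma 4.3(i), with $\alpha=\kappa$, applies to every unit vector in the span of $y$ and $d$. Consequently $(y,d)$ satisfies (5) with $t_1$ and $t_2=\tau_1$, for constants $\gamma,\mu$ independent of $\tau_1$.

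Let $Z$ consist of the pairs in the deterministic set that satisfy (5). Apply Lemma 3.2 to $Z$ with $M=A_S^T$ and $f=e$, and sum over all $S$ of size $m-1$. The total is at most $C^nt_1^{-2}\tau_1^{k_0/2-2}$, which is less than $2^{-n}$ for a small enough constant $\tau_1$. □

**Lemma 4.6.** *Let $k\ge1$, $n^{-3.1}\le t\le1$ and $0\le\eta\le1$. The probability that $\psi\le\eta$ and fewer than $k$ indices $j\in\nu$ have $s_j^*\le t$ is at most*

$$Cn^{k-1/2}(\eta+2^{-cn})/t+C2^{-cn}.$$

**Proof.** Fix $w\in W$, with support $I$. Let $J_w$ be the set of columns $j$ such that $\chi_{ij}=1$ for all $i\in I$ and $(\omega_{ij})_{i\in I}=\pm w_I$. Then

$$A=\tilde A+hw\omega^T,$$

where $\omega$ vanishes outside $J_w$ and, given $(\tilde A,J_w)$, consists of independent fair signs on $J_w$. Columns belong to $J_w$ independently, with probability at least $(\pi/2)^8$. Put $\alpha=\kappa(\pi/2)^8/10$. The basis $\beta'$ of Lemma 4.2 is independent of $J_w$, so typically $|J_w\cap\beta'|\ge5\alpha n$. By that lemma, it is typical that

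$$|J_w\cap\beta|\ge4\alpha n\quad\text{for all }w\in W. \tag{10}$$

For a fixed set $G$ of fewer than $k$ columns, consider the problem

$$\min\{e^Tx: A(x-e)\in\mathbb Rw,\ x\ge0,\ x_G=0\}. \tag{11}$$

It depends on $A$ only through $\tilde A$. When it is feasible, let $\tilde x$ be its lexicographically smallest optimum. This is a vertex, so it has at most $m-1$ non-zero coordinates. Write $A(\tilde x-e)=\lambda w$. Then

$$\lambda=\tilde\lambda+h\omega^T(\tilde x-e),$$

where $\tilde\lambda$ depends only on $\tilde A$. Let $\mathcal E(w,G)$ be the event that

- (11) is feasible, and the restriction of $(\tilde x-e)/\sqrt n$ to $\operatorname{supp}\tilde x$ is $(\alpha,\gamma)$-generic;
- $|J_w\cap\operatorname{supp}\tilde x|\ge\alpha n$;
- $|\lambda|\le4\eta\sqrt n/\tau_1$.

The first two conditions are determined by $(\tilde A,J_w)$. Applying (6) to the signs on $J_w\cap\operatorname{supp}\tilde x$ gives

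$$P(\mathcal E(w,G))\le C(\eta+2^{-cn}). \tag{12}$$

Put $\ell=t/(\Lambda\sqrt n)$ and $\rho=\tau_1\ell/4$, so that $n^{-3.7}\le\rho\le1$. Suppose that the event in the statement occurs, together with (10) and the typical events of Lemmas 4.1, 4.3 and 4.5. Take $G=\{j\in\nu:s_j^*\le t\}$, and let $i\in\beta$ attain $\psi$. Every point of the segment from $y^*$ to $y^*+\ell d_i$ satisfies the dual constraints outside $G$.

Apply Lemma 4.5 to the midpoint of this segment. For each of the resulting $c\rho n^8$ vectors $w$, the function $w^Ty$ takes both of the values $\pm\tau_1\ell/(4\sqrt n)$ on the segment. Since $x^*$ is feasible for (11), we have $e^T\tilde x\le b^Ty^*\le n$, and $\tilde x$ is admissible. For every $y$ on the segment,

$$b^Ty^*\ge e^T\tilde x\ge y^TA\tilde x=b^Ty+\lambda w^Ty\ge b^Ty^*-\eta\ell+\lambda w^Ty.$$

Choosing the sign of $w^Ty$ to agree with that of $\lambda$, we obtain $|\lambda|\le4\eta\sqrt n/\tau_1$. Furthermore,

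$$(s^*)^T\tilde x=e^T\tilde x-b^Ty^*-\lambda w^Ty^*\le C\sqrt n.$$

Hence (9) applies to $\tilde x$, and (10) gives $|J_w\cap\operatorname{supp}\tilde x|\ge\alpha n$. Genericity follows from Lemma 4.3(ii).

Thus $\mathcal E(w,G)$ occurs for at least $c\rho n^8$ of the at most $2n^{k+7}$ pairs $(w,G)$. The result follows from (12) and Markov's inequality. □

We now combine Lemmas 4.4 and 4.6. Let $1\le H\le2^{c'n}$, with $c'>0$ small, and put $\eta=n^{-3/2}/H$. For $n^{-3.1}\le t\le1$ and $k\le\kappa n/4$, the two lemmas give a constant $C_0\ge1$ such that

$$P(\psi\le\eta)\le(C_0nt)^k+\frac{Cn^{k-2}}{Ht}+C2^{-cn}.$$

Choose

$$k=\max\Big\{1,\Big\lfloor\frac{\ln H}{2\ln n}\Big\rfloor\Big\},\qquad t=\frac{H^{-1/(2k)}}{C_0n}.$$

Since $H<n^{2k+2}$, we have $t\ge n^{-3}/C_0$, so the choice is allowed. The first term equals $H^{-1/2}$. The second is $Cn^{k-1}H^{-1+1/(2k)}$, which is at most $CH^{-1/2}$ because either $k=1$ or $n^{2k}\le H$. Therefore

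$$P(\psi\le n^{-3/2}/H)\le CH^{-1/2}+C2^{-cn}.$$

By monotonicity this extends to all $H\ge1$. Lemma 4.4 with $k=1$ gives $P(\xi_d\le t)\le Cnt+C2^{-cn}$. Finally, (1) and Lemma 4.1 show that typically $\Phi\le\max\{1/\xi_d,\ C\sqrt n/\psi\}$. Enlarging $C$ to cover small $n$, we have proved the main result of the paper.

**Theorem 4.7.** *Under (A1)–(A3) there are constants $c,C>0$, depending only on the law of $\zeta$ and on $\kappa$, such that*

$$P(\Phi>Hn^2)\le CH^{-1/2}+C2^{-cn}\quad\text{for all }H\ge1.$$

*In particular, with probability at least $1-C2^{-cn}$ the primal and dual optimal solutions are unique and non-degenerate.*

The exponential term cannot be removed. For $\pm1$ entries, the first two rows coincide with probability $2^{-n}$.

## 5. The average number of iterations

Let $\Gamma$ be the least number in $[1,\infty]$ such that $g_{k+1}\le\Gamma g_k^2$ for all $k$. For a non-degenerate problem, (2) and (3) imply

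$$\Gamma\le8n^3(1+\|A\|\Phi)^2\Phi^2. \tag{13}$$

As in [8], the iterations split into a linear and a quadratic phase.

**Lemma 5.1.** *We have $K\le2\sqrt n\ln(3n\Gamma)+\log_2|\ln\varepsilon|+2$.*

**Proof.** By (2), $\Gamma g_{k_1}\le1/3$ for $k_1=\lceil2\sqrt n\ln(3n\Gamma)\rceil$. Then $g_{k_1+k}\le3^{-2^k}$, which is at most $\varepsilon$ for $k=\lceil\log_2|\ln\varepsilon|\rceil$. □

Degenerate problems may occur with positive probability, so we also need a coarse estimate that covers them. For integer data we use the least-squares characterization of the predictor direction from [21].

**Lemma 5.2.** *If $\zeta$ is integer-valued or has a bounded density, then $E[\ln^2\Gamma]\le Cn^4$.*

**Proof.** Suppose first that $A$ is an integer matrix. If $A=0$, then $v=0$ and $\Gamma=1$. Otherwise delete dependent rows, which does not change the iterates, and let $\Delta\le(1+\|A\|)^m$ be the largest absolute value of a minor. In this part of the proof $(\beta,\nu)$ denotes the optimal partition.

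For each $j\in\beta$ there is an optimal vertex $\bar x$ with $\bar x_j\ge1/\Delta$, by Cramer's rule. At an iterate we have $\bar x^Ts\le g$ and $x_js_j\ge3g/(4n)$, so $x_j\ge3/(4n\Delta)$. Likewise $s_j\ge3/(4n\Delta)$ for $j\in\nu$. All coordinates of $x$ and $s$ are at most $2n$. With $D=X^{1/2}S^{-1/2}$, the identity $\|D^{-1}u\|^2+\|Dv\|^2=g$ gives

$$\|u_\nu\|,\ \|v_\beta\|\le2n\Delta g.$$

The vector $D^{-2}u=-(s+v)$ is orthogonal to every vector in $\ker A$ supported on $\beta$. Indeed, $s+v$ differs from an optimal slack by an element of $\operatorname{range}A^T$. Thus $u$ minimizes $\|D_\beta^{-1}u'_\beta\|$ among the $u'\in\ker A$ with $u'_\nu=u_\nu$. Similarly, $v$ minimizes $\|D_\nu v'_\nu\|$ among the $v'\in\operatorname{range}A^T$ with $v'_\beta=v_\beta$.

Choose a basis $\hat B$ containing a maximal independent set of columns of $A_\beta$. Then $\|\hat B^{-1}A\|\le n\Delta$. The vector $-\hat B^{-1}A_\nu u_\nu$ is supported on $\beta$ and gives a competitor with $\|u'_\beta\|\le n\Delta\|u_\nu\|$. Prescribing $v'=v$ on the basic indices in $\beta$, and $v'=0$ on the other basic indices, gives a competitor with $\|v'\|\le n\Delta\|v_\beta\|$. Within either block, the diagonal entries of $D$ differ by a factor of at most $4n^2\Delta$. Hence $\|u\|,\|v\|\le10n^4\Delta^3g$, and (2) gives $\Gamma\le400n^9\Delta^6$. The claim follows because $E\|A\|^2\le Cn$.

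Now let $\zeta$ have density at most $L$. Consider an $m\times m$ matrix with independent entries whose densities are at most $L$. Each ratio of consecutive leading principal minors is a diagonal entry plus an independent variable. Thus the determinant is at most $t^m$ in absolute value with probability at most $2Lmt$.

For each set $S$ of $m$ columns, condition on the other columns and apply this bound to the matrices

- $A_S$;
- $A_S$ with a column $a_i$ replaced by $a_i+\sum_{j\notin S}a_j$;
- $A_S-a_je^T$, for $j\notin S$.

If $\Delta_0$ is the least absolute value of all their determinants, then $P(\Delta_0\le t^m)\le2Lm(n+1)2^nt$. Hence $E[(\ln^+\Delta_0^{-1})^2]\le Cn^4$. For $S=\beta$, these determinants are the denominator and the numerators in Cramer's formulas for $x^*_\beta$ and $s^*_\nu$. So $\Phi\le(1+\|A\|)^m/\Delta_0$, and (13) completes the proof. □

Let $\mathcal G$ be the event that $\|A\|\le\Lambda\sqrt n$ and $\Phi\le2^nn^2$. By Theorem 4.7, $\mathcal G$ is typical, and

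$$E\big[1_{\mathcal G}\ln^+(\Phi/n^2)\big]\le\int_0^n\big(C\exp(-t/2)+C2^{-cn}\big)\,dt\le C.$$

Together with (13), this gives $E[1_{\mathcal G}\ln\Gamma]\le C\ln n$. Under the hypothesis of Lemma 5.2, the Cauchy–Schwarz inequality gives

$$E[1_{\mathcal G^c}\ln\Gamma]\le Cn^22^{-cn}\le C.$$

Without that hypothesis, we use on $\mathcal G^c$ the bound $K\le2\sqrt n\ln(n/\varepsilon)+1$, which follows from (2). Taking expectations in Lemma 5.1, we obtain our complexity result.

**Theorem 5.3.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/3$. If $\zeta$ is integer-valued or has a bounded density, the expected number of P–C iterations needed to reduce the gap to $\varepsilon$ satisfies*

$$E[K]\le C\sqrt n\ln n+\log_2|\ln\varepsilon|.$$

*For every other law satisfying (A1) and (A2), the same bound holds with the additional term $C2^{-cn}|\ln\varepsilon|$.*

We remark that the coefficient of $\log_2|\ln\varepsilon|$ is 1 for integer data, as it is in the Gaussian bound of [8], although degenerate problems may now have positive probability. We do not claim that the exponents $2$ and $1/2$ in Theorem 4.7 are optimal. The factor $\sqrt n$ in Theorem 5.3 is inherited from the worst-case step length in (2). Some restriction on $m$ is necessary in Theorem 4.7: if the entries are $\pm1$ and $n$ is much larger than $m2^m$, then with high probability every column is repeated and the problem is degenerate.

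## Appendix

We give the proofs of Lemmas 3.1–3.3, which follow the methods of [11,14,15].

**Proof of Lemma 3.1.** Let $\bar\zeta$ be the difference of two independent copies of a coordinate of $a$. Choose $L\ge1$ with $P(1/L\le|\bar\zeta|\le L)\ge1/L$. Let $\phi(z)$ be the characteristic function of $a$, normalized so that it has period 1 in each coordinate when $a$ is integer-valued. The inequalities $r\le\exp(-(1-r^2)/2)$ and $1-\cos(2\pi t)\ge8\|t\|_{\mathbb T}^2$, in which $\pi$ has its usual meaning, give

$$|\phi(z)|\le\exp\big(-4E\|\bar\zeta z\|_{\mathbb T}^2\big).$$

By (5), on the box $|\theta_i|\le1/(Lt_i)$ we therefore have

$$\Big|\phi\Big(\sum_i\theta_iz_i\Big)\Big|\le\exp(-4L^{-3}\gamma^2\|\theta\|^2)+\exp(-4L^{-3}\mu^2n).$$

Esseen's inequality [15, Lemma 3.4], after rescaling each coordinate, bounds the required probability by $CT$ times the integral of the left-hand side over this box. The two terms on the right have integrals at most $C\gamma^{-k}$ and $CT^{-1}2^{-c_0\mu^2n}$. □

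**Proof of Lemma 3.2.** Choose a representative of $Z$ in each product of balls that meets $Z$. If the event occurs, some representative satisfies

$$\operatorname{dist}(Mz_i,\mathbb Rf)\le5\Lambda t_i\sqrt n,\qquad \|Mz_i\|\le R\Lambda\sqrt n$$

for all $i$. Thus $Mz_i$ lies in one of $C/t_i$ fixed balls of radius $Ct_i\sqrt n$. Since $q\le n$, each such ball is covered by $C^n$ cubes of side $t_i$. By Lemma 3.1 and the independence of the rows, the vectors $Mz_i$ lie in prescribed cubes with probability at most $(CT)^q$. Sum over the cubes, balls and representatives. □

**Proof of Lemma 3.3.** For a fixed unit vector $z$, a coordinate $Y$ of $Mz$ has mean zero, variance $E\zeta^2>0$, and uniformly bounded fourth moment. Hölder's inequality gives $EY^+=EY^-\ge c$. By the Paley–Zygmund inequality there is $c_1>0$ such that $P(Y\ge c_1)\ge c_1$ and $P(Y\le-c_1)\ge c_1$. By Chernoff's inequality, typically $Mz$ has at least $c_1\kappa n/2$ coordinates of each kind.

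The unit vectors with at most $\delta_0n$ non-zero coordinates have a $\delta_0$-net of size at most $\exp(C\delta_0n\ln(1/\delta_0))$. For small $\delta_0$, the preceding statement is therefore typical for all net points at once. A unit vector that is not $\delta_0$-spread is within $3\delta_0$ of a net point. When $\|M\|\le\Lambda\sqrt n$, this displacement changes at most $36\Lambda^2\delta_0^2n/c_1^2$ coordinates of $Mz$ by more than $c_1/2$. The conclusion follows for sufficiently small $\delta_0$. □
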